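# Without truncation, ANOVA-BART can diverge out of sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** ANOVA-BART is a Bayesian ensemble of trees that are centered in every coordinate, so that each posterior draw comes with its functional ANOVA decomposition. Its guarantees were proved for a prior truncated in the supremum norm, and the truncation was introduced as a technical device. We ask whether it can be removed. It cannot, even with independent uniform covariates and Gaussian noise. With three covariates there are additive Hölder functions for which the posterior concentrates on a single third-order interaction and contains no main effect. The Bayes estimator then has in-sample squared error $O(\log n/n)$, while its population squared error diverges polynomially. Smoothness does not prevent divergence. For every $\alpha$ and $K$ there is a fixed $\alpha$-smooth function, in a fixed dimension, for which posterior draws have population error above $n^K$ along a subsequence. The cause is that centered trees can save on the complexity penalty by placing very large values in corners that contain no data. Clipping the draws restores the nearly minimax rate for the function and for all of its components.

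## 1 Introduction

Bayesian Additive Regression Trees (BART, [1]) are widely used for nonparametric regression, and their posterior concentration rates are well understood ([6, 10, 11]). A sum of trees is hard to interpret, however. Park, Kong and Kim [8] addressed this with ANOVA-BART, in which each tree belongs to one component of the functional ANOVA decomposition and satisfies the identifiability condition of that component.

They proved that the regression function and each component are recovered at a nearly minimax rate. Their theorems concern the prior conditioned on $\|f\|_\infty\le\xi$. Their model and Markov chain ([8, Sections 3 and 4]) have no such restriction, and they pass from one posterior to the other by discarding the draws that violate the bound. The true function is bounded and the heights have Gaussian priors, so one would expect few draws to be discarded.

The aim of this paper is to decide whether the truncation is needed. We show that it is, with three results on the untruncated posterior.

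1. For additive functions of smoothness $\alpha<1/2$ in $p\ge3$ covariates, the posterior can replace all main effects by one interaction of order $p$. The population error of the Bayes estimator then diverges (Theorem 4.1).
2. For functions with interactions of order $d$ and $\alpha<(d-1)/2$, the worst-case population error of posterior draws exceeds any prescribed power of $n$ once $p$ is a large enough constant. Under a heavy penalty on the number of trees, the same holds for all $\alpha<d/2$ (Theorem 4.2).
3. For any finite smoothness, divergence occurs at a single fixed function along a subsequence. Along it, at most a fraction $\exp(-n^{1/3})$ of the posterior satisfies the bound $\|f\|_\infty\le\xi$ (Theorem 4.3).

These statements hold with probability tending to one, so they are not caused by rare samples. The mechanism comes from the identifiability condition. When a corner of the covariate space contains no observation, one centered tree agrees on the sample with a sum of many trees of lower order. The posterior prefers the shorter description, although it is enormous on the empty corner.

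Section 2 recalls the model, and Section 3 constructs the short descriptions. Section 4 states the theorems, shows that clipping is a remedy, and discusses earlier work. The proofs are in the Supplementary Material.

## 2 Preliminaries

We observe
$$Y_i=f_0(\mathbf X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\mathbf X_i$ are uniform on $[0,1]^p$, the $\varepsilon_i$ are $N(0,1)$, and all are independent. The dimension $p$ does not depend on $n$. As in [8, Section 5], the variance is known.

### 2.1 Notation

Let $[p]=\{1,\dots,p\}$. We write $\|\cdot\|_2$ for the population norm, that of $L^2([0,1]^p)$, and $\|\cdot\|_{2,n}$ for the empirical norm. The Hölder norm of order $\alpha>0$, which includes the supremum norm, is $\|\cdot\|_{C^\alpha}$.

The abbreviation *whp* means with probability tending to one. Constants $c,C>0$ do not depend on $n$, and $\ell_n$ denotes a quantity bounded by a fixed power of $\log n$. All three may change from line to line.

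### 2.2 Functional ANOVA model

Every $f\in L^2([0,1]^p)$ has a unique orthogonal decomposition $f=\sum_{S\subseteq[p]}f_S(\mathbf x_S)$ in which $f_S$ integrates to zero in each of its variables. We consider the class
$$\mathcal H(\alpha,d,p)=\big\{f:\ \|f\|_{C^\alpha}\le1,\ f_\emptyset=0,\ f_S=0\text{ for }|S|>d\big\}.$$
The mean is taken to be zero because the prior has no intercept.

### 2.3 ANOVA-BART

Let $\mathcal A_j$ be the set of the $n-1$ midpoints between consecutive observed values of covariate $j$. For $s\in\mathcal A_j$, put
$$\bar F_j(s)=\frac{\#\{i:X_{ij}>s\}}{n},\qquad \phi_{j,s}(\mathbf x)=1-\frac{\mathbb I(x_j>s)}{\bar F_j(s)}.$$
The factor $\phi_{j,s}$ has mean zero under the empirical marginal $\mu_{n,j}$. An *identifiable binary-product tree* with height $\beta$ is a function $\beta\prod_{j\in S}\phi_{j,s_j}$, where $S\neq\emptyset$.

Under the prior $\pi$ of [8], $f$ is a sum of $T$ independent trees, with
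$$\pi\{T=t\}\propto n^{-C_*t},\qquad 0\le t\le T_{\max}.$$
Here $C_*>0$ is fixed, and we take $T_{\max}=n$. For each tree:

- the set $S$ follows a fixed law that charges every nonempty subset of $[p]$;
- the splits $s_j$ are independent and uniform on $\mathcal A_j$;
- the height is $N(0,\sigma_\beta^2)$.

We write $\Pi$ for the posterior and $\hat f=\int f\,d\Pi$ for the Bayes estimator. The truncated posterior studied in [8] is $\Pi\{\,\cdot\mid\|f\|_\infty\le\xi\}$.

## 3 Identifiable trees on empty corners

Fix $q\le p$ and splits $s_1,\dots,s_q$ with a common value $\bar F_j(s_j)=\bar u$. For $B\subseteq[q]$, let $\mathbb I_B=\prod_{j\in B}\mathbb I(x_j>s_j)$.

### 3.1 One tree in place of many main effects

If $n\bar u^2$ is small, then typically no observation exceeds two of the splits. In that case
$$\prod_{j=1}^q\phi_{j,s_j}=1-\frac1{\bar u}\sum_{j=1}^q\mathbb I_{\{j\}}\qquad\text{at every observation.}\tag{3.1}$$
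The likelihood cannot distinguish this single tree from an additive function. On the corner where all $q$ splits are exceeded, the tree has magnitude about $\bar u^{-q}$.

### 3.2 Few trees in place of many interactions

A smoother function can only have detectable features on wider slabs, and low-order intersections of wide slabs do contain data. The next lemma cancels the terms belonging to these intersections.

**Lemma 3.1.** *Let $d\ge1$ and $0\le r<q$, and put $P(k)=\prod_{i=1}^r(d+i-k)/i$. There is a sum $\Gamma$ of at most $(q+1)^r$ trees, with heights depending only on $(q,d,r)$, such that*
$$\Gamma=\sum_{B\subseteq[q]}P(|B|)\,(-\bar u)^{-|B|}\,\mathbb I_B .$$

*Proof.* The polynomials $k\mapsto\binom{q-k}{i}$, $0\le i\le r$, have degrees $0,\dots,r$. Hence $P(k)=\sum_{i\le r}c_i\binom{q-k}{i}$ for some $c_i$. Set
$$\Gamma=\sum_{V\subseteq[q],\,|V|\le r}c_{|V|}\prod_{j\in[q]\setminus V}\phi_{j,s_j}.$$
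On expanding the products, the coefficient of $(-\bar u)^{-|B|}\mathbb I_B$ is $\sum_{V\cap B=\emptyset}c_{|V|}=P(|B|)$. ∎

We have $P(d)=1$ and $P(d+1)=\dots=P(d+r)=0$. Suppose that no observation exceeds more than $d+r$ splits. Then, on the sample, $(-\bar u)^d\Gamma$ equals $\sum_{|B|=d}\mathbb I_B$ plus smaller terms with $|B|<d$. Thus $O(q^r)$ trees imitate $\binom qd$ interactions. The identity is similar in spirit to Ben-Or's interpolation formula for elementary symmetric polynomials (see [7]).

An $\alpha$-smooth function can carry a detectable feature on a $d$-dimensional box of side $\bar u$ when $n\bar u^{2\alpha+d}$ is large. The deeper corners are empty when $n\bar u^{d+r+1}$ is small. Both can hold when $2\alpha<r+1$, which explains the smoothness ranges below.

## 4 Posterior divergence

### 4.1 Additive functions

**Theorem 4.1 (Divergence of the Bayes estimator).** *Let $p\ge3$, $0<\alpha<1/2$, $C_*>0$ and*
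$$0<\gamma<\frac{p-2-2\alpha}{2\alpha+1}.$$
*There are additive functions $f_0=f_{0,n}\in\mathcal H(\alpha,1,p)$ with the following properties.*

*(i) In probability,*
$$\Pi\big\{T=1,\ S_1=[p],\ \|f-f_0\|_2^2\ge n^\gamma\big\}\to1 .$$

*(ii) Whp,*
$$\|\hat f-f_0\|_{2,n}^2\le \frac{C\log n}{n}\qquad\text{and}\qquad\|\hat f-f_0\|_2^2\ge n^\gamma .$$

Part (i) is also a failure of interpretation. A typical draw assigns importance zero to every true component and attributes the whole fit to an interaction that does not exist.

### 4.2 Smoother functions

For $K>0$, let
$$\mathcal B_{n,K}=\big\{\|f-f_0\|_2\le n^K\big\}\cup\big\{|S_t|\le K\text{ for all }t\big\}.$$
Outside this event, a draw has population error above $n^K$ and contains an interaction of order above $K$.

**Theorem 4.2 (Divergence at any polynomial rate).** *Fix $K>0$, $\alpha>0$ and $d\ge1$. Assume one of the following:*

*(a) $\alpha<(d-1)/2$ and $C_*>0$;*

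*(b) $\alpha<d/2$ and $C_*$ exceeds a constant depending only on $(\alpha,d,K)$.*

*Then, for every sufficiently large fixed $p$, there are $f_0=f_{0,n}\in\mathcal H(\alpha,d,p)$ such that $\Pi(\mathcal B_{n,K})\le1/n$ whp.*

For $d\ge4$, case (a) covers the whole range $0<\alpha\le1$ treated in [8]. The two theorems above concern the worst case over a Hölder ball. In the next one, the function does not depend on $n$.

**Theorem 4.3 (A fixed smooth function).** *For all $\alpha,K,C_*>0$ there are $d$, $p$, a function $f_0\in\mathcal H(\alpha,d,p)$ and a sequence $n_k\to\infty$ such that, whp along $n=n_k$,*
$$\Pi(\mathcal B_{n,K})\le\exp(-n^{1/3}).$$

For fixed $\xi$ and large $n$, the event $\{\|f\|_\infty\le\xi\}$ is contained in $\mathcal B_{n,K}$. The truncated and untruncated posteriors are therefore asymptotically singular along the subsequence. Obtaining the former by discarding draws from the latter takes at least $\exp(n^{1/3})$ draws per acceptance on average, even with an exact sampler.

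### 4.3 Concentration after clipping

The in-sample guarantee does not need the truncation. The population guarantee can be recovered after sampling, with no rejection. Let $f^\xi=\max\{-\xi,\min(f,\xi)\}$, and let $(f^\xi)_S$ be the components of $f^\xi$ as defined in Section 2.2.

**Theorem 4.4 (Clipped draws).** *Let $0<\alpha\le1$, $\xi\ge1$ and $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+d)}$. There is $C$ such that, for any sequence $f_0=f_{0,n}\in\mathcal H(\alpha,d,p)$,*
$$\Pi\Big\{\|f-f_0\|_{2,n}^2\le C\epsilon_n^2,\quad \|f^\xi-f_0\|_2^2=\sum_S\|(f^\xi)_S-f_{0,S}\|_2^2\le C\epsilon_n^2\Big\}\to1$$
*in probability.*

This theorem follows from standard arguments. Together with the previous ones, it shows that the same posterior can be nearly minimax on the sample and divergent in the population norm.

### 4.4 Comparison with earlier results

The closest work is [8]. The proof of its componentwise theorem (Theorem 5.2 there) first establishes concentration in the population norm. Theorem 4.3 shows that this conclusion is false without the truncation. A truncated prior is also used for the neural network version of the model [9].

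For ordinary Bayesian forests, the rates in [10, 11] are in the empirical norm, and the random-design results in [6] use bounded heights. Population rates without a uniform bound on the prior are known for Gaussian process and series priors under smoothness conditions ([12, 13]). We know of no earlier example of a tree ensemble posterior that is nearly minimax in the empirical norm and diverges in the population norm.

It is classical that least squares fits can be unstable away from the sample, and that clipping is a remedy ([2, 4]). Here the prior is proper, and it supports bounded ensembles that fit the data. The posterior selects the unstable ones because they use fewer trees. Hooker [5] observed that ANOVA decompositions under a product measure depend on regions without data when the covariates are dependent. In our setting the covariates are independent, and the empty regions arise only from the finite sample.

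## 5 Conclusion

The truncation in ANOVA-BART is an essential part of the method. Without it, the identifiability condition and the penalty on the number of trees can combine to produce spurious interactions and divergent population error. The large errors occupy a set of vanishing probability, so a validation sample may well miss them. One can enforce the bound inside the Markov chain, or clip the draws.

Several questions remain open.

- We have not proved that the untruncated posterior is consistent in $\|\cdot\|_2$ when $\alpha\ge d/2$.
- For $d\ge2$ and small $C_*$, the range $(d-1)/2\le\alpha<d/2$ is not covered.
- Divergence of the Bayes estimator, as opposed to posterior draws, is proved only in Theorem 4.1.
- We do not decide whether the unclipped components concentrate in the empirical norm.

# Supplementary Material

## A Common tools

Throughout, $n$ is large and $f_0$ may depend on $n$. Put $Q(f)=n\|f-f_0\|_{2,n}^2$ and $\nu_n=\prod_j\mu_{n,j}$. There are at most $n^p$ trees of height one, and each is bounded by $n^p$. Also,
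$$\pi\{T\ge t\}\le n^{-C_*t},\qquad \pi\{T=t\}\ge\tfrac12n^{-C_*t}\quad(0\le t\le n).$$

### A.1 From prior mass to posterior mass

The first lemma is a version of the usual evidence bound (see [3]).

**Lemma A.1.** *Let $v\ge0$, $m>0$ and $\Lambda\ge1$ be deterministic sequences with $e^v/m\le n^\Lambda$. Suppose that $\pi\{Q(f)\le v\}\ge m$ whp.*

*(i) For any nonnegative function $\psi$ of the ensemble and the design, whp*
$$\int\psi\,d\Pi\le(\log n)^2\,\frac{e^v}{m}\int\psi\,d\pi .$$

*(ii) For every $A>0$ there is $C$ such that the set*
$$\mathcal G=\{T\le C\Lambda,\ Q(f)\le C\Lambda\log n\}$$
*satisfies $\Pi(\mathcal G^c)\le n^{-A\Lambda}$ whp.*

*Proof.* Condition on the design. The likelihood ratio is
$$R(f)=\exp\Big\{\sum_i\varepsilon_i(f-f_0)(\mathbf X_i)-Q(f)/2\Big\}.$$
Jensen's inequality on $\{Q\le v\}$ gives $\int R\,d\pi\ge m\,e^{Z-v/2}$, where $Z$ is centered Gaussian with variance at most $v$. By Markov's inequality applied to $e^{-Z}$,
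$$\int R\,d\pi\ge\frac{m\,e^{-v}}{\log n}\tag{A.1}$$
with probability at least $1-1/\log n$. Since $\mathbb ER(f)=1$, a second application of Markov's inequality gives (i).

Consider the subspaces of $\mathbb R^n$ spanned by $f_0$ and $k$ trees. There are at most $n^{pk}$ of them, and $\mathbb P\{\chi^2_{k+1}>x\}\le2^{(k+1)/2}e^{-x/4}$. Hence whp, for all $k$, the projection of $\varepsilon$ on each has squared length at most $4(p+1)(k+1)\log n$. On this event,
$$R(f)\le n^{4(p+1)(T+1)}e^{-Q(f)/4}.$$
For (ii), first bound $\Pi\{T>C'\Lambda\}$ by (i), with $C'$ large. On $\{T\le C'\Lambda\}$, combine the last display with (A.1) and take $C$ large. ∎

### A.2 From the sample to volume

**Lemma A.2.** *Whp, every ensemble and every $\eta>0$ satisfy*
$$\operatorname{vol}\{|f-f_0|>\eta\}\le\frac2n\#\{i:|f-f_0|(\mathbf X_i)>\eta\}+\frac{C(T+1)\log n}{n}.$$

*Proof.* A sum of $k$ trees is a linear combination of at most $2^pk$ indicators of upper orthants. Such combinations form a class that does not depend on the data.

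On $2n$ points, an orthant has at most $(2n+1)^p$ traces. Once these traces are fixed, the functions $\pm(f-f_0)-\eta$ lie in a vector space of dimension at most $2^pk+2$. By Sauer's lemma, the sets $E=\{|f-f_0|>\eta\}$ therefore have at most $N\le n^{C(k+1)}$ traces on $2n$ points.

Let $\mu_n$ be the empirical measure. The relative deviation inequality of Vapnik and Chervonenkis [14, Chapter 4] states that
$$\mathbb P\Big\{\operatorname{vol}(E)-\mu_n(E)>\delta\sqrt{\operatorname{vol}(E)}\ \text{ for some }E\Big\}\le4Ne^{-n\delta^2/4}.$$
Outside this event, $\operatorname{vol}(E)\le2\mu_n(E)+\delta^2$. Take $\delta^2$ to be a large multiple of $(k+1)\log n/n$, and sum over $k$. ∎

### A.3 Prior mass and step functions

**Lemma A.3.**

*(i) If $f^*$ is a sum of $t\in[n]$ trees with heights bounded by a constant, then*
$$\pi\{\|f-f^*\|_\infty\le1/n\}\ge n^{-(C_*+2p+3)t}.$$

*(ii) Let $g$ be constant on each cell of a product grid with $N$ cells. On the support of $\nu_n$, the function $g-\int g\,d\nu_n$ equals a sum of fewer than $N$ trees with heights at most $2^p\|g\|_\infty$ in absolute value. These trees use only coordinates in which the grid has a cut.*

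*(iii) For deterministic $g$, we have $\int g\,d\nu_n-\int g\,d\mathbf x=O_P(\|g\|_\infty n^{-1/2})$.*

*Proof.* For (i), require $T=t$, the same sets and splits as $f^*$, and each height within $n^{-p-2}$ of its target. This has probability at least $\frac12(c\,n^{-C_*-2p-2})^t$.

For (ii), consider one coordinate. Only jumps that separate observations matter, and each can be moved to a point $s\in\mathcal A_j$. Since $\mathbb I(x_j>s)=\bar F_j(s)(1-\phi_{j,s})$, we obtain an expansion in $1$ and the $\phi_{j,s}$. Each coefficient is a linear functional of $g$ bounded by $2\|g\|_\infty$. Apply this in every coordinate. The constant term is $\int g\,d\nu_n$, because every tree has $\nu_n$-mean zero.

For (iii), the difference has mean zero, since the columns of the design are independent. Changing one $X_{ij}$ changes it by at most $2\|g\|_\infty/n$. The Efron–Stein inequality completes the proof. ∎

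### A.4 The regression functions

Write $p=q+d'$, and denote the coordinates by $x_1,\dots,x_q,z_1,\dots,z_{d'}$. We take $d'=0$ except in Theorem 4.3. Fix $d\le q$ and $\theta\in(0,1)$. For an even integer $M=M_n$, set
$$u=n^{-\theta},\qquad\rho=(\log n)^{-3},\qquad J=M^{d'},\qquad h^2=\frac{J(\log n)^2}{nu^d}.$$
When $d'=0$, we have $J=1$ and $M$ plays no role.

Let $\chi$ be a smooth nondecreasing function with $\chi=0$ on $(-\infty,-1]$ and $\chi(t)+\chi(-t)=1$. Define a steep ramp and a smoothed checkerboard by
$$\chi_n(x)=\chi\Big(\frac{x-1+u}{\rho u}\Big),\qquad H_n(\mathbf z)=\prod_{k=1}^{d'}\Big\{2\chi\Big(\frac{\sin\pi Mz_k}{\rho}\Big)-1\Big\}.$$
Let $g_n$ be the function
$$h\,H_n(\mathbf z)\sum_{B\subseteq[q],\,|B|=d}\ \prod_{j\in B}\chi_n(x_j)$$
minus its mean. The mean is $\binom qdhu^d$ if $d'=0$, and zero otherwise. The function $g_n$ has interaction order at most $d+d'$. If $d'=0$ or $M\le1/u$, then
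$$\|g_n\|_{C^\alpha}\le Ch(\rho u)^{-\alpha}.\tag{A.2}$$

Suppose that $h\le1$ and that Lemma A.1 applies with $\Lambda=O(J)$. By Lemma A.2 and Chebyshev's inequality, for each fixed $c>0$, whp
$$\sup_{f\in\mathcal G}\operatorname{vol}\{|f-f_0|>ch\}\le\frac{CJ\log n}{nh^2}=\frac{Cu^d}{\log n}.\tag{A.3}$$

### A.5 The design and the probe points

Let $r\ge0$ satisfy $\theta(d+r+1)>1$. The following properties hold whp, and we assume them from now on.

**(D.1)** No observation has more than $d+r$ of its first $q$ coordinates in $[1-3u,1]$.

**(D.2)** For every $j$ and every interval $I\subseteq[0,1]$ of length $|I|\ge\rho u$, we have $\big|\mu_{n,j}(I)/|I|-1\big|\le\rho/2$.

**(D.3)** Let $\lambda_{ij}$ be the length of the interval cut out by $\mathcal A_j$ that contains $X_{ij}$. For every $j$,
$$\sum_{i:\,X_{ij}\ge1-3u}\lambda_{ij}^{-1}\le n^2u\log n .$$

Property (D.1) follows from $nu^{d+r+1}\to0$. Property (D.2) follows from Bernstein's inequality for intervals with endpoints in $n^{-1}\mathbb Z$, because $n\rho^3u$ grows polynomially. For (D.3), the interval around an order statistic has at least half the total length of the two adjacent spacings. That total is $\mathrm{Beta}(2,n-1)$, and its reciprocal has mean $n$. Apply Markov's inequality to the sum over the largest $\lceil4nu\rceil$ order statistics, and use (D.2).

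We examine a given ensemble at auxiliary random points. For $j\in[q]$, draw independently
$$a_j\sim U[1-3u,1-2u],\qquad b_j\sim U[1-u/2,1-u/4],\qquad y_j\sim U[0,1/2].$$
Then $\chi_n(a_j)=\chi_n(y_j)=0$ and $\chi_n(b_j)=1$. We write $\mathsf P$ and $\mathsf E$ for probability and expectation over the auxiliary variables, with the data and the ensemble held fixed.

## B Proof of Theorem 4.1

Take $d=1$, $r=d'=0$ and $q=p$. Choose $\theta$ such that
$$\frac12<\theta<\frac1{2\alpha+1},\qquad\theta(p-1)-1>\gamma .$$
Let $f_0=g_n=h\sum_j\{\chi_n(x_j)-u\}$. By (A.2), $\|f_0\|_{C^\alpha}\to0$, so $f_0\in\mathcal H(\alpha,1,p)$ for large $n$.

Call a split in $[1-3u,1]$ an *edge split*. Call a tree with edge splits in all $p$ coordinates a *corner tree*. The proof has four steps.

**(STEP 1) One corner tree fits the data.** Consider the ensembles with
$$T=1,\qquad S_1=[p],\qquad|s_j-(1-u)|\le\rho u\ \text{ for all }j,\qquad|\beta+hu|\le\rho hu .$$
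By (D.2), their prior mass is at least
$$m=c\,n^{-C_*}(\rho u)^p\,\rho hu .$$
By (D.1), such a tree equals $\beta-\sum_j\beta\,\mathbb I(x_j>s_j)/\bar F_j(s_j)$ on the sample. Moreover, $-\beta/\bar F_j(s_j)=h(1+O(\rho))$. Separating the errors due to the constant, the jump sizes and the ramps gives
$$Q(f)\le Cnh^2(u^2+\rho^2u+\rho u)=o(1).$$
Thus Lemma A.1 applies with $v=1$ and a constant $\Lambda$.

We add the condition $\max_t|\beta_t|\le\log n$ to the definition of $\mathcal G$. Its complement has prior mass smaller than every power of $1/n$, so the conclusion of Lemma A.1(ii) remains valid. By part (i), $\int\|f\|_\infty^2\,d\Pi$ is whp bounded by a fixed power of $n$. Taking $A$ large and using the Cauchy–Schwarz inequality, whp
$$\int_{\mathcal G^c}(1+\|f\|_\infty)\,d\Pi\le\frac1n.\tag{B.1}$$

**(STEP 2) A fitting ensemble has an edge split in every coordinate.** Fix $f\in\mathcal G$ and $j\in[p]$. Each of the points $(a_j,\mathbf y_{-j})$ and $(b_j,\mathbf y_{-j})$ has density at most $C/u$, and $f_0$ increases by $h$ from the first to the second. By (A.3),
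$$\mathsf P\big\{f(b_j,\mathbf y_{-j})-f(a_j,\mathbf y_{-j})\ge h/2\big\}\ge\tfrac12 .\tag{B.2}$$
Only trees with a split in $[a_j,b_j)$ in coordinate $j$ contribute to this difference. Hence some tree has an edge split in coordinate $j$.

**(STEP 3) The posterior uses only one tree.** For $k\in\{1,2\}$, let $\mathcal M_k$ be the event that every coordinate has at least $k$ edge splits. We claim that
$$\pi(\mathcal G\cap\mathcal M_k\cap\{T\ge2\})\le\ell_n\,n^{-2C_*}u^{kp}\sqrt{u/n}.\tag{B.3}$$

Since $T$ is bounded on $\mathcal G$, we may fix $T$, the sets $S_t$, and which $kp$ splits are designated as edge splits. The number of such choices is bounded. The designated splits are independent, and each is an edge split with probability at most $4u$.

Take a tree with a designated split in coordinate 1, and write it as $\beta\phi$. Given all other parameters, the condition $Q(f)\le C\log n$ confines $\beta$ to an interval of length at most $C\sqrt{\log n/n}\,/\|\phi\|_{2,n}$. Put $F_j=1-\bar F_j$. We have $|\phi_{j,s}|\ge F_j(s)$ everywhere, and $\|\phi_{1,s}\|_{2,n}^2=F_1(s)/\bar F_1(s)$. Therefore
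$$\|\phi\|_{2,n}\ge c\,u^{-1/2}\prod_{j\in S\setminus\{1\}}F_j(s_j).$$
The factor $1/F_j(s_j)$ is at most 2 for a designated split. For any other split, its prior mean is at most $C\log n$. Integrating first over $\beta$, whose density is bounded, and then over the splits proves (B.3).

Now $\sqrt{u/n}=hu/\log n$. Also, $\mathcal G\subseteq\mathcal M_1$ by Step 2, and $\mathcal M_2\subseteq\{T\ge2\}$. Lemma A.1(i) therefore gives, whp,
$$\Pi(\mathcal G\cap\{T\ge2\})\le\ell_nn^{-C_*},\qquad\Pi(\mathcal G\cap\mathcal M_2)\le\ell_nn^{-C_*}u^p.\tag{B.4}$$
Step 2 excludes $T=0$. Hence $\Pi(\mathcal G\cap\{T=1\})\to1$ in probability, and the single tree is a corner tree.

**(STEP 4) The values on the corner do not cancel.** Let $D_jg=g(b_j)-g(a_j)$, acting on coordinate $j$. Define the linear functional
$$\mathcal Lf=(-1)^{p+1}\,\mathsf E\,[D_1\cdots D_pf].$$
Each evaluation point has density at most $Cu^{-p}$, and $f_0$ is additive. Therefore
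$$|\mathcal Lf|=|\mathcal L(f-f_0)|\le Cu^{-p/2}\|f-f_0\|_2 .\tag{B.5}$$
Only corner trees contribute to $\mathcal Lf$. Each contributes
$$-\beta\prod_{j=1}^p\frac{\mathsf P\{a_j\le s_j<b_j\}}{\bar F_j(s_j)},$$
and $u/5\le\bar F_j(s_j)\le4u$ whenever the $j$th numerator is positive. We bound $\mathcal Lf$ on four sets.

- On $\mathcal G\setminus\mathcal M_2$, some coordinate $j$ has exactly one edge split, so there is at most one corner tree. If there is one, it alone contributes to (B.2) for this $j$, and its other factors equal 1 at $\mathbf y_{-j}$. Thus $-\beta\ge h\bar F_j(s_j)/2\ge hu/10$. In either case, $\mathcal Lf\ge0$.
- On the subset $\mathcal G\cap\{T=1\}$, (B.2) also gives $\mathsf P\{a_j\le s_j<b_j\}\ge1/2$ for all $j$. Hence $\mathcal Lf\ge c\,hu^{1-p}$.
- On $\mathcal G\cap\mathcal M_2$, we have $|\mathcal Lf|\le Cu^{-p}\log n$. By (B.4), this set contributes $o(1)$ to $\int\mathcal Lf\,d\Pi$.
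- By (B.1), the set $\mathcal G^c$ also contributes $o(1)$.

Since $hu^{1-p}\to\infty$, we conclude that $\mathcal L\hat f\ge c\,hu^{1-p}$ whp. By (B.5), the squared population error of $\hat f$, and that of every $f\in\mathcal G\cap\{T=1\}$, is at least
$$c\,h^2u^{2-p}=c\,(\log n)^2\,n^{\theta(p-1)-1}\ge n^\gamma .$$
Finally, the definition of $\mathcal G$ and (B.1) give
$$\|\hat f-f_0\|_{2,n}\le\int\|f-f_0\|_{2,n}\,d\Pi\le C\sqrt{\log n/n}.\qquad∎$$

## C Proofs of Theorems 4.2 and 4.3

### C.1 Overall strategy

We fit the data with $O(q^rJ)$ trees, using Lemma 3.1. We then show that every fitting ensemble of norm at most $2n^K$ has at least $c\,q^dJ$ trees, with $c$ independent of $q$. For large $q$, the prior rules out the second kind of ensemble.

**Proposition C.1.** *Let $0\le r<d$, $\theta\in(0,1)$, $\theta(d+r+1)>1$ and $K>0$. Put $k_0=\lceil2d+(2K+1)/\theta\rceil$. Assume that $h\le1$, $q\ge k_0$ and*
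$$C_*\binom qd\ge6\binom{k_0}{d}(C_*+2p+4)(q+1)^r.\tag{C.1}$$
*Let $f_0=f_-+g_n$, where one of the following holds:*

- *$d'=0$ and $f_-=0$;*
- *$d'\ge1$, $J\asymp n^{3/8}$, and $f_-$ is a fixed finite sum of functions $g_{n'}$ with large indices $n'$.*

*Then whp*
$$\Pi\big\{\|f\|_2\le2n^K\ \text{ or }\ |S_t|\le K\text{ for all }t\big\}\le n^{-J}.$$

### C.2 Proof of Proposition C.1

**(STEP 1) A short ensemble fits the data.** Let $\bar u=\lceil nu\rceil/n$, and choose splits with $\bar F_j(s_j)=\bar u$ for $j\in[q]$. By (D.2), they lie within $\rho u$ of $1-u$. Let $\Gamma$ be as in Lemma 3.1, and put $H^*(\mathbf z)=\prod_k\operatorname{sign}(\sin\pi Mz_k)$.

By Lemma A.3(ii), the function $h(-\bar u)^d\,\Gamma H^*$ agrees on the sample with a sum of at most $(q+1)^rJ$ trees of bounded height. By (D.1), its values on the sample are those of
$$hH^*\sum_{|B|=d}\mathbb I_B+\sum_{|B|<d}O\big(hu^{d-|B|}\big)\,\mathbb I_B .$$
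There are $O_P(nu^{|B|})$ observations with $\mathbb I_B=1$. The first sum differs from the uncentered version of $g_n$ at $O_P(n\rho u^d)$ observations, by $O(h)$ at each. The centering constant is $O(hu^d)$. Hence the sum of squared differences from $g_n$ is
$$O_P\big(nh^2u^d(u+\rho)\big)=O_P(J/\log n).$$

To approximate $f_-$, we use the classical sparse grid construction. The function $f_-$ has mean zero and is a finite sum of products of univariate Lipschitz functions. By rounding to dyadic grids, write each factor as $\sum_{l\ge0}\delta_l$, where $\delta_l$ has $2^l$ steps and $\|\delta_l\|_\infty\le C2^{-l}$. In each product, keep the terms with $l_1+\dots+l_p\le\frac13\log_2n$.

The uniform error is at most $\ell_nn^{-1/3}$, and the retained terms have at most $\ell_nn^{1/3}$ cells in total. By Lemma A.3(ii) and (iii), $f_-$ is approximated by $\ell_nn^{1/3}=o(J)$ trees of bounded height, with sum of squared errors $o_P(J)$.

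Adding the two ensembles gives $f^*$ with at most $(1+o(1))(q+1)^rJ$ trees and $Q(f^*)\le J$ whp. By Lemma A.3(i), Lemma A.1 applies with $v=4J$ and
$$\Lambda=(C_*+2p+4)(q+1)^rJ .$$
Let $\mathcal G$ be the set given by Lemma A.1(ii) with $A=2$.

**(STEP 2) A fitting ensemble has many nonzero mixed differences.** For $k\in[d']$ and $l\in[M]$, draw $\zeta_{k,l}$ uniformly from $((l-1)/M,l/M)$, and draw $L_k$ uniformly from $[M-1]$. All auxiliary variables are independent. For $B\subseteq[q]$ with $|B|=d$, let $\Delta_B$ be the tensor product of the following functionals:

- $D_jg=g(b_j)-g(a_j)$ in each coordinate $j\in B$;
- evaluation at $y_j$ in each coordinate $j\in[q]\setminus B$;
- $D'_kg=g(\zeta_{k,L_k+1})-g(\zeta_{k,L_k})$ in each coordinate $z_k$.

For large $n$, the function $f_-$ is constant in $x_j$ on $[1-3u,1]$, so $\Delta_Bf_-=0$. Also, $|\Delta_Bg_n|=2^{d'}h$ with $\mathsf P$-probability $1-O(\rho)$. Each of the $2^{d+d'}$ evaluation points has density at most $Cu^{-d}$. Hence (A.3) with $c=2^{-d-1}$ gives
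$$\mathsf P\{|\Delta_Bf|\ge h/2\}=1-o(1),\qquad\text{uniformly in }f\in\mathcal G.\tag{C.2}$$

**(STEP 3) Trees with many edge splits contribute little unless the norm is large.** For tree $t$, let
$$W_t=\{j\in S_t\cap[q]:s_{t,j}\ge a_j\}.$$
Trees may cancel one another, so we isolate each group $\{t:W_t=W\}$ by a linear functional of $f$. For a step function $g$ of $x_j$ with jumps in $\mathcal A_j$, define
$$U_jg=-\int_{(a_j,1]}\{g-g(a_j)\}\,d\mu_{n,j},\qquad V_jg=g(y_j)-U_jg .$$
If $g=\phi_{j,s}$ with $s\ge a_j$, then $U_jg=1$ and $V_jg=0$. If $g=1$, or $g=\phi_{j,s}$ with $s<a_j$, then $U_jg=D_jg=0$.

Evaluation at $y_j$ equals $U_j+V_j$. Therefore
$$\Delta_Bf=\sum_{B\subseteq W\subseteq[q]}\Delta_{B,W}f,\qquad\Delta_{B,W}=\prod_{j\in B}D_j\prod_{j\in W\setminus B}U_j\prod_{j\in[q]\setminus W}V_j\prod_kD'_k ,$$
and only trees with $W_t=W$ contribute to $\Delta_{B,W}f$.

By (D.2), the Cauchy–Schwarz inequality and (D.3),
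$$|U_jg|\le4u|g(a_j)|+\frac1n\sum_{i:\,X_{ij}\ge1-3u}|g(X_{ij})|\le4u|g(a_j)|+\sqrt{u\log n}\,\|g\|_2 .$$
Using the densities of the probe points, we obtain
$$\mathsf E(D_jg)^2\le Cu^{-1}\|g\|_2^2,\qquad\mathsf E(U_jg)^2\le Cu\log n\,\|g\|_2^2,$$
$$\mathsf E(V_jg)^2\le C\|g\|_2^2,\qquad\mathsf E(D'_kg)^2\le C\|g\|_2^2 .$$
These are inequalities between positive semidefinite quadratic forms. The functionals in different coordinates are independent, so the bounds multiply under tensor products:
$$\mathsf E(\Delta_{B,W}f)^2\le Cu^{-d}(u\log n)^{|W|-d}\,\|f\|_2^2 .\tag{C.3}$$

Let $|W|>k_0$. If $\|f\|_2\le2n^K$, the choice of $k_0$ bounds (C.3) by $\ell_nu/n=o(h^2)$. If instead $|S_t|\le K$ for all $t$, then $\Delta_{B,W}f=0$, because $K\le k_0$.

**(STEP 4) Counting the remaining trees.** Let $f\in\mathcal G$ belong to the event in the proposition, and fix $B$. By (C.2) and Step 3, with $\mathsf P$-probability $1-o(1)$ we have $\Delta_{B,W}f\ne0$ for some $W$ with $|W|\le k_0$. In that case some tree $t$ satisfies $B\subseteq W_t$ and $|W_t|\le k_0$, and has a split in $[\zeta_{k,L_k},\zeta_{k,L_k+1})$ in every coordinate $z_k$. We say that this tree *serves* the pair $(B,\mathbf L)$.

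Given $\mathbf a$ and $\boldsymbol\zeta$, a tree serves at most $\binom{k_0}d$ of the $\binom qd(M-1)^{d'}$ possible pairs. Taking expectations gives
$$T\binom{k_0}d\ge(1-o(1))\binom qd(M-1)^{d'}\ge\frac12\binom qdJ .$$
By (C.1), it follows that $C_*T\ge3\Lambda$. Such ensembles have prior mass at most $n^{-3\Lambda}$. By Lemma A.1, the posterior probability in the proposition is whp at most
$$n^{-2\Lambda}+(\log n)^2n^{\Lambda-3\Lambda}\le n^{-\Lambda}\le n^{-J}.\qquad∎$$

### C.3 Proof of Theorem 4.2

Take $d'=0$ and $q=p$. Let $r=d-2$ in case (a) and $r=d-1$ in case (b). In both cases $2\alpha<r+1$, so we can fix $\theta$ with
$$\frac1{d+r+1}<\theta<\frac1{2\alpha+d}.$$
Then $h\to0$, and (A.2) shows that $f_0=g_n$ belongs to $\mathcal H(\alpha,d,p)$ for large $n$.

In case (a), the left side of (C.1) has order $q^d$ and the right side has order $q^{d-1}$. So (C.1) holds for large $q$. In case (b), the two sides are asymptotic to $C_*q^d/d!$ and $12\binom{k_0}dq^d$. So (C.1) holds for large $q$ whenever $C_*>12k_0^d$.

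Since $\|f_0\|_2\le1$, the event $\mathcal B_{n,K}$ is contained in the event of Proposition C.1. The theorem follows with $J=1$. ∎

### C.4 Proof of Theorem 4.3

Choose an integer $d>\max(4,18\alpha)$, and set
$$d'=d,\qquad r=d-2,\qquad\theta=\frac9{16d},\qquad M=2\lceil n^{3/(8d)}\rceil .$$
Then $\theta(d+r+1)>1$, $J\asymp n^{3/8}$ and $h\asymp n^{-1/32}\log n$. Also, $M\le1/u$ for large $n$. By (A.2),
$$\|g_n\|_{C^\alpha}\le\ell_n\,n^{-1/32+9\alpha/(16d)}\to0 .$$
Fix $q\ge k_0$ large enough for (C.1), with $p=q+d$.

We choose $n_1<n_2<\cdots$ recursively, starting from $n_0=1$. Given $f_-=\sum_{1\le i<k}g_{n_i}$, take $n_k$ so large that both of the following hold:

- $\|g_{n_k}\|_{C^\alpha}\le2^{-k}/n_{k-1}$;
- at sample size $n_k$ and truth $f_-+g_{n_k}$, the conclusion of Proposition C.1 has probability at least $1-1/k$.

Then $f_0=\sum_{k\ge1}g_{n_k}$ belongs to $\mathcal H(\alpha,2d,p)$, and $\|f_0-\sum_{i\le k}g_{n_i}\|_\infty\le1/n_k$. At sample size $n_k$, the laws of the data under these two functions have Kullback–Leibler divergence at most $1/(2n_k)$.

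The conclusion of Proposition C.1 is an event in the data alone. By Pinsker's inequality, it also holds whp under $f_0$ along $n_k$. Finally, $n^{-J}\le\exp(-n^{1/3})$. ∎

## D Proof of Theorem 4.4

Let $N=\lceil(n/\log n)^{1/(2\alpha+d)}\rceil$. Each $f_{0,S}$ is $\alpha$-Hölder with a bounded constant. Replacing it by a step function on the grid of mesh $1/N$ changes it by $O(N^{-\alpha})$ uniformly.

Since $f_0$ has mean zero, Lemma A.3(ii) and (iii) give a sum $f^*$ of $O(N^d)$ trees of bounded height with $Q(f^*)\le CnN^{-2\alpha}$ whp. By Lemma A.3(i), Lemma A.1 applies with $\Lambda=O(N^d)$. Hence $\Pi(\mathcal G)\to1$ in probability, and on $\mathcal G$,
$$\|f-f_0\|_{2,n}^2+\frac{(T+1)\log n}n\le C\epsilon_n^2 .$$

Because $\|f_0\|_\infty\le\xi$, we have $|f^\xi-f_0|\le\min(|f-f_0|,2\xi)$. Multiply the inequality of Lemma A.2 by $2\eta$ and integrate over $0<\eta<2\xi$. This gives, on $\mathcal G$,
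$$\|f^\xi-f_0\|_2^2\le2\|f-f_0\|_{2,n}^2+\frac{C\xi^2(T+1)\log n}{n}\le C\epsilon_n^2 .$$
The statement about components follows from orthogonality. ∎
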